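\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Tracking Low-Rank Changes in Online Multiple-Output Regression with Near-Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A learner that predicts many outputs of an evolving stream should benefit from structure in the changes of the coefficient matrix and in the residual errors. We determine this benefit, up to logarithmic factors, when each change is measured by its rank. With $d$ inputs, standard tracking methods pay regret $\widetilde O(d)$ per change. We propose a deterministic method, called CARES, whose regret on every bounded stream, against every bounded path $P_1,\dots,P_T$, is
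$\widetilde O\big(1+\sum_t\min\{(1+\nu)\rank(P_t-P_{t-1}),\,d\}\big)$.
Here $\nu$ is the largest energy that $d$ residuals of the path place in one output direction, and only powers of $\log T$ are hidden. For isotropic residuals and at least $d$ outputs, a rank-one change therefore has polylogarithmic cost, whereas every method that treats the outputs separately pays $\Omega(d)$. We prove a matching lower bound for every rank and noise level. CARES needs no excitation condition and no knowledge of the times, ranks or directions of the changes. It is a cascade of least-squares filters, and one update takes $\widetilde O((d+m)^2)$ operations for $m$ outputs. We also obtain the optimal exponents for gradual drift measured in any Schatten $p$-quasi-norm, $0<p\le1$, and a guarantee that holds for all Mahalanobis losses at once.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

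\section{Introduction}
Sensor networks, markets and mechanical systems produce streams in which many quantities must be predicted together. The relation between inputs and outputs in such a stream evolves, and it often does so in a structured way. One new factor may alter all $md$ regression coefficients while changing the coefficient matrix by rank one. After many such events the matrix has full rank, although every individual change was simple.

Li et al.~\cite{mores} built the method MORES around this kind of structure. It learns one matrix describing the coefficient changes and another describing the residual errors, and their experiments indicate that both help. Their analysis concerns convergence to a fixed coefficient matrix. It leaves open the question that motivates the method: when the coefficients really do change, how much can the two structures save, and can a streaming algorithm collect the saving without knowing them?

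Existing tracking guarantees do not answer this question. Restarting least squares and aggregating the copies gives regret $\widetilde O(d)$ per change, whatever its rank \cite{vovk,aw,hs}. Bounds in terms of path length \cite{bw,jc,wang,li}, including those for matrices \cite{gs}, grow polynomially with the horizon. Reduced-rank regression has sharp rates in the batch setting \cite{bsw}, but there the matrix is fixed and itself has low rank. Nor is it clear that a statistical saving can be obtained efficiently. For a different structure, namely recurrence of past models, polylogarithmic cost per change is statistically possible but computationally hard under a planted-clique conjecture \cite{abh}.

In this paper we answer the question with a \underline{CA}scaded \underline{RE}gression method for \underline{S}treams, or CARES. We highlight three aspects.

First, CARES pays for each change in proportion to its rank, and the price of one unit of rank is set by the residuals (Theorem~\ref{main}). For residual covariance at most $\sigma^2\Id$ the price is $\widetilde O(1+d\sigma^2)$. In the isotropic case $\sigma^2=1/m$ this is $\widetilde O(\sigma^2(m+d))$, the batch cost of estimating a single rank-one matrix. Second, this price is optimal, and sharing information among the outputs is necessary to attain it (Theorem~\ref{lower}). Third, CARES never estimates a subspace or a change point. Each of its filters regresses the output on the forecast of a filter with half the memory. The unknown subspaces occur only in the proof.

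\section{Online Multiple-Output Regression under Low-Rank Changes}
On round $t$ the learner sees $x_t\in\R^d$, predicts $\widehat y_t\in\R^m$, and then sees $y_t\in\R^m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for absolute constants. The stream is arbitrary subject to $\|x_t\|\le1$ and $\|y_t\|\le1$. The horizon is $T=2^{L-1}$ with $L\ge3$; a shorter stream can be padded with zeros. We identify a subspace $S$ with the orthogonal projection onto it, and write $S^\perp=\Id-S$.

\subsection{Objective Function}
For a path $P_1,\dots,P_T\in\R^{m\times d}$, put $P_0=0$, $\Delta_t=P_t-P_{t-1}$ and $r_t=y_t-P_tx_t$. We want to control the regret
\[
\Reg=\sum_{t=1}^T\big(\|y_t-\widehat y_t\|^2-\|r_t\|^2\big)
\]
for all paths simultaneously, in terms of the following two quantities.

\noindent\textbf{The structure of the changes}: We measure a change by $\rank\Delta_t$. This is implicit in \cite{mores}. If the term linking successive metrics is omitted there, minimizing the penalty on $\Delta_t$ over the metric gives $\varrho\ln\det(\Id+\Delta_t\Delta_t^\top/\varrho)$ for a parameter $\varrho>0$, which is a smooth surrogate for the rank. We allow different changes to have unrelated row and column spaces.

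\noindent\textbf{The structure of the residuals}: Define
\[
\nu_n(r)=\max_{|U|\le n}\Big\|\sum_{t\in U}r_tr_t^\top\Big\|,\qquad \nu=\nu_d(r),
\]
where $U$ ranges over sets of rounds. For residuals of unit length and $T\ge d$, we have $\nu=d$ if they are parallel and $\nu=1$ if they are orthogonal.

\begin{property}\label{weights}
If $h_t\in[0,1]$ and $\sum_th_t\le an$ with $a\ge1$, then $\|\sum_th_tr_tr_t^\top\|\le a\nu_n(r)$.
\end{property}
Indeed, $h/a$ is a convex combination of indicators of sets of size at most $n$. Our main result is as follows.

\begin{theorem}\label{main}
For every stream and every path with $\|P_t\|\le1$, CARES satisfies
\[
\Reg\le CL^2\Big(1+\sum_{t=1}^T\min\big\{(L+\nu)\rank\Delta_t,\ d\big\}\Big).
\]
\end{theorem}

\subsection{Optimization Procedure}
For $1\le\ell\le L$, divide the rounds into consecutive \emph{blocks} of length $2^{\ell-1}$. These blocks form a binary tree with root $I_0=\{1,\dots,T\}$. Set $\lambda=10^4L$.

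\noindent\textbf{The cascade}: There are $2L$ levels. Level $\ell$ produces a forecast $f_t^\ell\in\R^m$ from the features
\begin{equation}\label{features}
z_t^\ell=\begin{cases}(x_t,\ f_t^{\ell-1}/\sqrt\lambda)\in\R^{d+m},&\ell\le L,\\ f_t^{\ell-1}/\sqrt\lambda\in\R^m,&\ell>L,\end{cases}
\end{equation}
where $f^0_t=0$. A level $\ell\le L$ restarts on each block of length $2^{\ell-1}$. A level $\ell>L$ operates on $I_0$ without restarting. We call the operation of one level on one of its blocks a \emph{run}. We now describe a run on a block $I$, omitting the superscript $\ell$.

\noindent\textbf{The forecast of a run}: The run keeps statistics $C_{ZZ}$ and $C_{YZ}$, initially $\Id$ and $0$. For each block $J\subseteq I$ it also has a matrix $G_J\in\R^{m\times d}$, initially $0$. It computes
\begin{equation}\label{forecast}
\begin{gathered}
h_t=z_t^\top(C_{ZZ}+z_tz_t^\top)^{-1}z_t,\qquad p_t=C_{YZ}C_{ZZ}^{-1}z_t,\qquad g_t=\sum_{J:\,t\in J\subseteq I}G_Jx_t,\\
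f_t=\frac{(1-h_t)p_t+2h_tg_t}{1+h_t}.
\end{gathered}
\end{equation}
Here $h_t\in[0,1)$ is the leverage of the new sample and $p_t$ is a ridge forecast. The pilot forecast $g_t$ takes over when the leverage is large.

\noindent\textbf{The update of a run}: After seeing $y_t$, it sets
\begin{equation}\label{update}
\begin{gathered}
C_{ZZ}\leftarrow C_{ZZ}+z_tz_t^\top,\qquad C_{YZ}\leftarrow C_{YZ}+(2y_t-f_t)z_t^\top,\\
G_J\leftarrow G_J+\frac{h_t}{L}(y_t-g_t)x_t^\top\quad\text{for } t\in J\subseteq I.
\end{gathered}
\end{equation}

\noindent\textbf{The final prediction}: The levels are combined by fixed share \cite{hw}. Alg.~1 gives the complete procedure.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Alg. 1}\quad CAscaded REgression for Streams (CARES)\\
\hline
\textbf{Input:} The horizon $T$ and the stream $(x_t,y_t)$.\\
\textbf{Initialize} $w_\ell=1/(2L)$ for $\ell=1,\dots,2L$.\\
\textbf{Method}\\
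1. \textbf{for} $t=1,\dots,T$\\
2. \quad For $\ell=1,\dots,2L$ in order, start a new run if one is due, and compute $f_t^\ell$ by (\ref{features}), (\ref{forecast});\\
3. \quad Project each $f_t^\ell$ onto the unit ball to get $\bar f_t^\ell$, and predict $\widehat y_t=\sum_\ell w_\ell\bar f_t^\ell$;\\
4. \quad Receive $y_t$ and update every level by (\ref{update});\\
5. \quad Multiply each $w_\ell$ by $\exp(-\|y_t-\bar f_t^\ell\|^2/8)$ and normalize;\\
6. \quad Set $w_\ell\leftarrow(1-1/T)w_\ell+1/(2LT)$;\\
7. \textbf{end}\\
\textbf{Output:} The predictions $\widehat y_t$.\\
\hline
\end{tabular}
\end{center}

\begin{property}\label{share}
If a sequence of levels $\ell_1,\dots,\ell_T$ is constant on each of $q$ intervals that partition $I_0$, then
$\sum_t\|y_t-\widehat y_t\|^2\le\sum_t\|y_t-f_t^{\ell_t}\|^2+16Lq$.
\end{property}
\begin{proof}
Projection does not increase the loss, and the loss is $\frac18$-exp-concave on the unit ball. Fixed share is exponential weighting over sequences of levels, so its regret to a sequence of prior probability $\pi$ is at most $8\ln(1/\pi)$ \cite{hw,cbl}. Here $\pi\ge(2L)^{-1}(2LT)^{1-q}(1-1/T)^{T-1}\ge(2LT)^{-q}$, and $\ln(2LT)\le2L$.
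\end{proof}

The basic property of a run is that its guarantee holds after any linear map of the outputs.

\begin{lemma}\label{unit}
Consider a run on $I$. Let $A$ be any matrix with $m$ columns, let $W$ be any linear map from the features to $\R^m$, and let $Q_t=\sum_{J:\,t\in J\subseteq I}B_J$ for arbitrary $B_J\in\R^{m\times d}$. Then, with sums over $t\in I$,
\begin{equation}\label{star}
\begin{aligned}
\sum\|A(y_t-f_t)\|^2+\tfrac12\sum\|A(f_t-Wz_t)\|^2
\le{}&\sum\|A(y_t-Wz_t)\|^2+\tfrac12\|AW\|_F^2\\
&+8\sum h_t\|A(y_t-Q_tx_t)\|^2+4L\sum_{J\subseteq I}\|AB_J\|_F^2.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde y_t=2y_t-f_t$. Then $Ap_t$ is the online ridge forecast for the targets $A\tilde y_t$. The ridge identity \cite{zk}, which is algebraic and holds for arbitrary features and targets, gives row by row
\[
\sum(1-h_t)\|A(\tilde y_t-p_t)\|^2=\min_M\Big\{\sum\|A\tilde y_t-Mz_t\|^2+\|M\|_F^2\Big\}.
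\]
By (\ref{forecast}), $2(y_t-f_t)=(1-h_t)(\tilde y_t-p_t)+h_t\cdot2(y_t-g_t)$. Convexity and the choice $M=AW$ yield
\[
4\sum\|A(y_t-f_t)\|^2\le\sum\|A(\tilde y_t-Wz_t)\|^2+\|AW\|_F^2+4\sum h_t\|A(y_t-g_t)\|^2.
\]
By the parallelogram law,
\[
\|A(\tilde y_t-Wz_t)\|^2=2\|A(y_t-f_t)\|^2+2\|A(y_t-Wz_t)\|^2-\|A(f_t-Wz_t)\|^2.
\]
This proves (\ref{star}) with its second line replaced by $2\sum h_t\|A(y_t-g_t)\|^2$.

To bound that term, put $e_t=A(y_t-g_t)$ and $a_t=A(y_t-Q_tx_t)$. At most $L$ blocks contain $t$. Hence on round $t$ the potential $\sum_J\|A(G_J-B_J)\|_F^2$ increases by at most
\[
\frac{2h_t}L\langle e_t,a_t-e_t\rangle+\frac{h_t^2}L\|e_t\|^2\le\frac{h_t}L\Big(2\|a_t\|^2-\frac12\|e_t\|^2\Big).
\]
Summing gives $\sum h_t\|e_t\|^2\le4\sum h_t\|a_t\|^2+2L\sum_J\|AB_J\|_F^2$, as required.
\end{proof}

We call $D=\sum_{t\in I}h_t$ the \emph{total leverage} of the run.

\begin{lemma}\label{leverage}
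For every run and every subspace $\mathcal E$ of its feature space,
$D\le L\dim\mathcal E+\sum_{t\in I}\operatorname{dist}(z_t,\mathcal E)^2$.
\end{lemma}
\begin{proof}
Taking $A=\Id$, $W=0$ and all $B_J=0$ in (\ref{star}) gives $\sum_{t\in I}\|f_t\|^2\le18|I|$ for every run. Applying this to the preceding level gives $\sum_{t\in I}\|z_t\|^2\le2T$.

On round $t$, $\ln\det C_{ZZ}$ increases by $-\ln(1-h_t)\ge h_t$. Thus $D$ is at most the final value of $\ln\det C_{ZZ}$. By Fischer's inequality, this determinant is at most the product of the determinants of the compressions of $C_{ZZ}$ to $\mathcal E$ and $\mathcal E^\perp$. The first is at most $(1+2T)^{\dim\mathcal E}\le e^{L\dim\mathcal E}$. The second is at most $\exp(\sum\|\mathcal E^\perp z_t\|^2)$, because $\ln\det(\Id+M)\le\operatorname{tr}M$ for $M\succeq0$.
\end{proof}

\subsection{Theoretical Analysis}
On each block we split the output space into the directions in which the path changes and those in which it does not. In the former, a run can copy the preceding level. In the latter, it can use a fixed function of $x_t$. The main difficulty is to keep the total leverage near $d$, although there are $d+m$ features.

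We prove a slightly more general statement, which will also cover random noise and gradual drift. Throughout this subsection, fix a stream, a path with $\|P_t\|\le2$, and any decomposition $r_t=\epsilon_t+b_t$. Note that $\|r_t\|\le3$. Put
\[
k=4Ld,\qquad \bar\nu=\max_{\text{runs with }D\le k}\Big\|\sum h_t\epsilon_t\epsilon_t^\top\Big\|,\qquad \kappa=\lambda L+\bar\nu .
\]
For a block $I$, let $S_I$ be the sum of the column spaces of $\Delta_t$ over $t\in I\setminus\{\min I\}$, and define
\[
s(I)=\sum_{t\in I\setminus\{\min I\}}\rank\Delta_t,\qquad c(I)=\kappa s(I)+\sum_{t\in I}\|b_t\|^2.
\]
Then $\dim S_I\le s(I)$, and $S_I^\perp P_t$ is constant on $I$. If $I',I''$ are the halves of $I$, then $S_{I'},S_{I''}\subseteq S_I$ and $c(I')+c(I'')\le c(I)$.

Each block $I$ carries exactly one run of level at most $L$. Let $D_I$ be its total leverage. For this run and an orthogonal projection $\Pi$, define
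\[
\begin{gathered}
R_I(\Pi)=\sum_{t\in I}\big(\|\Pi(y_t-f_t)\|^2-\|\Pi r_t\|^2\big),\qquad N_I(\Pi)=\sum_{t\in I}h_t\|\Pi r_t\|^2,\\
u(I)=R_I(S_I),\qquad E_I=\sum_{t\in I}\|S_I^\perp(f_t-P_tx_t)\|^2.
\end{gathered}
\]
Both $R_I$ and $N_I$ are additive over orthogonal subspaces.

In (\ref{star}) we will use the following representation of the path on $I$, where $J^+$ is the parent of $J$:
\begin{equation}\label{dyadic}
B_I=P_{\min I},\qquad B_J=P_{\min J}-P_{\min J^+}\quad(J\subsetneq I).
\end{equation}
Telescoping gives $Q_t=P_t$. Each $B_J$ with $J\ne I$ has norm at most $4$ and is a sum of changes $\Delta_t$ with $t\in I\setminus\{\min I\}$. Among blocks of one length, each change is used at most once. Consequently, for every projection $\Pi$,
\begin{equation}\label{dyadicnorm}
\sum_{J\subseteq I}\|\Pi B_J\|_F^2\le4\rank\Pi+16(L-1)s(I).
\end{equation}

\begin{lemma}\label{node}
If $\Pi S_I=0$, then
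\begin{equation}\label{static}
R_I(\Pi)+\tfrac12\sum_{t\in I}\|\Pi(f_t-P_tx_t)\|^2\le8N_I(\Pi)+18L\min\{\rank\Pi,d\}.
\end{equation}
If $I$ is a singleton, then $u(I)=0$. Otherwise,
\begin{equation}\label{recursion}
u(I)\le u(I')+u(I'')+8\big(N_I(S_I)+N_{I'}(S_I)+N_{I''}(S_I)\big)+\lambda Ls(I).
\end{equation}
\end{lemma}
\begin{proof}
For (\ref{static}), apply (\ref{star}) with $A=\Pi$, $W=[P_{\min I},\,0]$ and (\ref{dyadic}). We have $\Pi Wz_t=\Pi P_tx_t$, and $\Pi B_J=0$ for $J\ne I$. The two Frobenius terms total $(\frac12+4L)\|\Pi P_{\min I}\|_F^2\le18L\min\{\rank\Pi,d\}$.

A singleton has $S_I=0$. For any other block, take $A=S_I$ and $W=[0,\,\sqrt\lambda\,\Id]$, so that $Wz_t$ is the forecast of the preceding level. By (\ref{star}) and (\ref{dyadicnorm}),
\[
u(I)\le R_{I'}(S_I)+R_{I''}(S_I)+8N_I(S_I)+(\lambda/2+64L^2)s(I).
\]
For $J\in\{I',I''\}$, inequality (\ref{static}) gives
\[
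R_J(S_I)=u(J)+R_J(S_I-S_J)\le u(J)+8N_J(S_I)+18Ls(I).
\]
Finally, $\lambda/2+64L^2+36L\le\lambda L$.
\end{proof}

\begin{property}\label{noise}
Suppose a run on $J$, a projection $\Pi$ and a number $\gamma$ satisfy $D\le k/2+\gamma$ and $\bar\nu\rank\Pi+\sum_{t\in J}\|b_t\|^2\le\gamma$. Then $\sum_{t\in J}h_t\|\Pi r_t\|^2\le18\gamma$.
\end{property}
\begin{proof}
If $D\le k$, the sum is at most $2\bar\nu\rank\Pi+2\sum\|b_t\|^2\le2\gamma$. If $D>k$, then $D\le2\gamma$, and the sum is at most $9D$.
\end{proof}

The forecasts passed to the next level can be far from low-dimensional if the stream has predictable structure that the path misses. By (\ref{static}), they must then have much smaller loss than the path. Call a block $I$ \emph{profitable} if $R_I(\Id)<-50Lk$.

\begin{lemma}\label{induction}
If $I$ has length $2^{\ell-1}$ and no proper sub-block of $I$ is profitable, then
\[
D_I\le k/2+c(I),\qquad u(I)\le500\ell\,c(I),\qquad R_I(\Id)+\tfrac12E_I\le600Lc(I)+41k.
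\]
If $I$ itself is not profitable either, then
\begin{equation}\label{energy}
E_I\le1200Lc(I)+200Lk.
\end{equation}
\end{lemma}
\begin{proof}
The first two inequalities imply the others. Indeed, (\ref{static}) with $\Pi=S_I^\perp$ gives
\[
R_I(\Id)+\tfrac12E_I\le u(I)+72D_I+18Ld\le(500L+72)c(I)+41k,
\]
and (\ref{energy}) follows when $R_I(\Id)\ge-50Lk$.

We prove the first two by induction on $\ell$. A singleton has $D_I\le1$ and $u(I)=0$. For $\ell>1$, both halves of $I$ satisfy all four inequalities. Consider
\[
\mathcal E=\big\{\big(x,\ (S_I^\perp P_{\min I}x+v)/\sqrt\lambda\big):x\in\R^d,\ v\in S_I\big\}.
\]
Its dimension is at most $d+s(I)$, and $\operatorname{dist}(z_t,\mathcal E)^2\le\|S_I^\perp(f_t^{\ell-1}-P_tx_t)\|^2/\lambda$. Since $S_I$ contains $S_{I'}$ and $S_{I''}$, Lemma~\ref{leverage} and (\ref{energy}) give
\[
D_I\le L(d+s(I))+\frac{E_{I'}+E_{I''}}\lambda\le\frac k4+Ls(I)+0.12\,c(I)+0.04\,k\le\frac k2+c(I).
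\]
Property~\ref{noise} now applies to each of $I,I',I''$, with $\Pi=S_I$ and $\gamma=c(I)$. Hence (\ref{recursion}) gives
$u(I)\le500(\ell-1)c(I)+432c(I)+c(I)\le500\ell\,c(I)$.
\end{proof}

The term $41k$ in Lemma~\ref{induction} is the cost of fitting a full matrix on $I$. The upper levels remove it when the total rank of the path is small.

\begin{lemma}\label{upper}
Let $s=\sum_{t=1}^T\rank\Delta_t$ and $\gamma=\kappa s+\sum_{t=1}^T\|b_t\|^2$. If no block is profitable, then some level $\ell>L$ has regret at most $900L\gamma+8$.
\end{lemma}
\begin{proof}
Let $S$ be the sum of the column spaces of $\Delta_1,\dots,\Delta_T$. Then $S_{I_0}\subseteq S$, $\dim S\le s$ and $S^\perp P_t=0$. For $\ell\ge L$, write $R^\ell,N^\ell,D^\ell$ for the quantities of the run of level $\ell$ on $I_0$, and put $F^\ell=\sum_t\|S^\perp f_t^\ell\|^2$. Lemma~\ref{induction}, inequality (\ref{static}) with $\Pi=S-S_{I_0}$, and Property~\ref{noise} give
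\begin{equation}\label{start}
R^L(S)\le(500L+145)\gamma,\qquad F^L\le E_{I_0}\le1200L\gamma+200Lk.
\end{equation}
For $\ell>L$ we have
\begin{align}
R^\ell(S)&\le R^{\ell-1}(S)+8N^\ell(S)+\gamma,\label{u1}\\
R^\ell(S^\perp)+\tfrac12F^\ell&\le8D^\ell,\label{u2}\\
D^\ell&\le Ls+F^{\ell-1}/\lambda.\label{u3}
\end{align}
Here (\ref{u1}) is (\ref{star}) with $A=S$, $W=\sqrt\lambda\,\Id$ and (\ref{dyadic}). Inequality (\ref{u2}) is (\ref{star}) with $A=S^\perp$, $W=0$ and all $B_J=0$. Inequality (\ref{u3}) is Lemma~\ref{leverage} with $\mathcal E=S$.

We may assume that $R^\ell(\Id)\ge0$ for every $\ell>L$. Then (\ref{u2}) gives $F^\ell\le2R^\ell(S)+16D^\ell$. We claim that for $1\le j\le L$,
\[
D^{L+j}\le\gamma+2^{1-j}\min\{k/2,T\},\qquad R^{L+j}(S)\le\big(500L+145(j+1)\big)\gamma\le800L\gamma.
\]
At each step, the second bound follows from the first by Property~\ref{noise}, (\ref{u1}) and the bound on $R^{L+j-1}(S)$. For $j=1$, the first bound follows from (\ref{start}), (\ref{u3}) and $D^{L+1}\le T$. If both bounds hold at level $\ell<2L$, then
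\[
D^{\ell+1}\le Ls+\frac{1600L\gamma+16D^\ell}\lambda\le\frac{\gamma+D^\ell}2,
\]
which proves the first bound at level $\ell+1$. This establishes the claim. In particular $D^{2L}\le\gamma+1$, so (\ref{u2}) gives $R^{2L}(\Id)\le800L\gamma+8(\gamma+1)$.
\end{proof}

It remains to handle profitable blocks and changes of high rank. A profitable block gains enough to pay for all the restarts needed to isolate it.

\begin{theorem}\label{general}
Let $\Phi=\sum_t\min\{\kappa\rank\Delta_t,k\}+\sum_t\|b_t\|^2$. Then $\Reg\le900L(1+\Phi)$.
\end{theorem}
\begin{proof}
Call round $t$ \emph{heavy} if $\kappa\rank\Delta_t>k$. There are at most $\Phi/k$ heavy rounds. Mark every profitable block, and every singleton consisting of a heavy round. If nothing is marked, then $\gamma=\Phi$ in Lemma~\ref{upper}, and Property~\ref{share} with $q=1$ finishes the proof.

Otherwise, let $\mathcal M$ be the set of inclusion-minimal marked blocks. Let $\mathcal U$ be the set of maximal blocks disjoint from all members of $\mathcal M$. Together these sets partition $I_0$. Every member of $\mathcal U$ is the sibling of a block containing a member of $\mathcal M$, so $|\mathcal U|+|\mathcal M|\le L|\mathcal M|$.

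A member of $\mathcal U$ contains no marked block. Therefore Lemma~\ref{induction} applies to it, and $\sum_{I\in\mathcal U}c(I)\le\Phi$. Apply Property~\ref{share}, following on each block of the partition its own run of level at most $L$. Since $16L\le4k$,
\[
\Reg\le600L\Phi+\sum_{I\in\mathcal M}\big(R_I(\Id)+45Lk\big).
\]
A profitable member of $\mathcal M$ contributes a negative term. Every other member is a heavy singleton. Its run predicts $0$, so $R_I(\Id)\le1$. Thus $\Reg\le600L\Phi+46Lk\cdot\Phi/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\epsilon_t=r_t$ and $b_t=0$ in Theorem~\ref{general}. Property~\ref{weights} gives $\bar\nu\le4L\nu$, so $\kappa\le CL(L+\nu)$, while $k=4Ld$.
\end{proof}

\subsection{Random Noise, Gradual Drift and Mahalanobis Losses}
\noindent\textbf{Random noise}: Let the stream be adapted to a filtration $(\mathcal F_t)$. We say that it has \emph{noise level} $\sigma$ if $x_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable, $\|P_t\|\le1$, and
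\[
\E[r_t\mid\mathcal F_{t-1}]=0,\qquad \E[r_tr_t^\top\mid\mathcal F_{t-1}]\preceq\sigma^2\Id.
\]
Both the inputs and the changes may depend on the past. In particular, bounded time-varying vector autoregressions are included.

\begin{corollary}\label{stochastic}
At noise level $\sigma$, with probability at least $1-\delta$,
\[
\sum_t\|\widehat y_t-P_tx_t\|^2\le CL^2\Big(\ln\frac e\delta+\sum_t\min\Big\{\Big(d\sigma^2+L+\ln\frac m\delta\Big)\rank\Delta_t,\ d\Big\}\Big).
\]
\end{corollary}
\begin{proof}
We use the adapted matrix Chernoff bound \cite{tropp}: if $0\preceq X_t\preceq\Id$ are adapted $m\times m$ matrices with $\sum_t\E[X_t\mid\mathcal F_{t-1}]\preceq\mu\Id$, then $\Pr(\|\sum_tX_t\|\ge(e-1)\mu+a)\le me^{-a}$ for $a>0$.

For a given run, put $X_t=h_tr_tr_t^\top/4$ as long as its accumulated leverage, including round $t$, is at most $k$. Put $X_t=0$ afterwards. The leverages are predictable, so the bound applies with $\mu=k\sigma^2/4$. There are at most $3T$ runs. Taking $\epsilon_t=r_t$, we get $\bar\nu\le2k\sigma^2+4\ln(6mT/\delta)$ with probability at least $1-\delta/2$.

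Put $v_t=\widehat y_t-P_tx_t$, so that $\Reg=\sum\|v_t\|^2-2\sum\langle r_t,v_t\rangle$. Since $\|r_t\|\le2$, Hoeffding's lemma shows that $\exp(\frac18\sum\langle r_t,v_t\rangle-\frac1{32}\sum\|v_t\|^2)$ is a supermartingale. Hence $\sum\|v_t\|^2\le2\Reg+32\ln(2/\delta)$ with probability at least $1-\delta/2$. Now apply Theorem~\ref{general}.
\end{proof}

\noindent\textbf{Gradual drift}: Let $\|M\|_p^p$ be the sum of the $p$-th powers of the singular values of $M$. The next bound allows a change of full rank on every round.

\begin{corollary}\label{drift}
For every stream, every path with $\|P_t\|\le1$ and every $p\in(0,1]$, CARES satisfies
\[
\Reg\le CL^5\big(1+K+K^{2/(2+p)}T^{p/(2+p)}\big),\qquad K=(1+\nu)\sum_t\|\Delta_t\|_p^p.
\]
\end{corollary}
\begin{proof}
Put $V=\sum_t\|\Delta_t\|_p^p$. By Theorem~\ref{main} we may assume $V>0$. Use (\ref{dyadic}) on $I_0$. Since $\|\cdot\|_p^p$ is subadditive for $p\le1$ \cite{mccarthy}, we have $\sum_J\|B_J\|_p^p\le LV$.

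Let $\tau=L^{-1}\min\{1,(K/T)^{1/(2+p)}\}$. In a singular value decomposition of each $B_J$, independently replace every singular value $a<\tau$ by $\tau$ with probability $a/\tau$, and by $0$ otherwise. Call the result $B'_J$, and put $P'_t=\sum_{J\ni t}B'_J$ and $b_t=(P_t-P'_t)x_t$. Then
\[
\|P'_t\|\le1+L\tau\le2,\qquad\E b_t=0,\qquad\E\|b_t\|^2\le L\tau^2.
\]
Each $B'_J$ enters the path once and leaves it at most once. Therefore
\[
\E\sum_t\rank(P'_t-P'_{t-1})\le2\sum_J\E\rank B'_J\le2LV\tau^{-p}.
\]
The residuals of $P'$ are $r_t+b_t$, so its expected loss exceeds the loss of $P$ by at most $LT\tau^2$. The stream and the algorithm do not depend on the rounding. Apply Theorem~\ref{general} to $P'$ with $\epsilon_t=r_t$, use $\bar\nu\le4L\nu$, and take expectations. This gives $\Reg\le C(L+L^4K\tau^{-p}+L^2T\tau^2)$. Substituting $\tau$ completes the proof.
\end{proof}

\noindent\textbf{Mahalanobis losses}: MORES measures errors by $\|v\|_\Gamma^2=v^\top\Gamma v$ for a learned $\Gamma$. The middle level of our cascade has a guarantee for every $\Gamma$, even one chosen in hindsight.

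\begin{corollary}\label{metric}
For every stream, every path with $\|P_t\|\le1$ and every $0\preceq\Gamma\preceq\Id$, with $\nu_\Gamma=\nu_{d+m}(\Gamma^{1/2}r)$,
\[
\sum_t\big(\|y_t-f_t^L\|_\Gamma^2-\|r_t\|_\Gamma^2\big)\le CL^2(L+\nu_\Gamma)\Big(\rank\Gamma+\sum_{t\ge2}\rank(\Gamma\Delta_t)\Big).
\]
\end{corollary}
\begin{proof}
Define $S_I$ and $s(I)$ from $\Gamma^{1/2}\Delta_t$, and replace $\Pi$ by $\Pi\Gamma^{1/2}$ inside all norms. The proof of Lemma~\ref{node} is unchanged, because (\ref{star}) holds for every $A$ and $\|\Gamma^{1/2}\|\le1$. Lemma~\ref{leverage} gives $D_I\le L(d+m)$, so $N_I(\Pi)\le L\nu_\Gamma\rank\Pi$ by Property~\ref{weights}. Summing (\ref{recursion}) over the tree gives $u(I_0)\le L(24L\nu_\Gamma+\lambda L)s(I_0)$. By (\ref{static}), the orthogonal complement of $S_{I_0}$ in the range of $\Gamma$ contributes at most $(8L\nu_\Gamma+18L)\rank\Gamma$.
\end{proof}
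Taking $\Gamma$ of rank one shows that each linear combination of the outputs pays only for the changes that affect it.

\subsection{Time Complexity Analysis}
Each level maintains $C_{ZZ}^{-1}$ by the Sherman--Morrison formula, so its ridge forecast and update cost $O((d+m)^2)$. Only the at most $L$ matrices $G_J$ with $t\in J$ need to be stored, and they cost $O(Lmd)$ per round. Thus both the arithmetic cost per round and the number of stored reals are
$O(L(d+m)^2+L^2md)$. No sample is revisited and no matrix is factorized.

\section{Lower Bounds}
We now construct streams on which no method does substantially better. Call a learner \emph{separate} if its prediction of each output depends only on the inputs, the past values of that output, and its internal randomness. An example is any scalar tracker run once per output.

\begin{theorem}\label{lower}
Let $q\ge1$, $1\le\rho\le\min\{m,d\}$, $\sigma\in(0,1]$ and $T\ge2qd^2$.

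(i) For every possibly randomized learner there is a stream of noise level $\sigma$, whose path has at most $q$ nonzero changes, each of rank at most $\rho$, such that
\[
\E\,\Reg\ge\frac q{128}\min\{(1+d\sigma^2)\rho,\ d\}.
\]

(ii) For every separate learner there is such a stream with $\sigma^2=1/m$ and $\rho=1$ on which $\E\,\Reg\ge qd/32$.
\end{theorem}
\begin{proof}
In this model $\E\,\Reg=\E\sum_t\|\widehat y_t-P_tx_t\|^2$. We use $\lceil q/2\rceil$ independent episodes, each with a fixed random matrix $P$. Between episodes we insert one round with $P_t=0$ and zero data. After the last episode the data are zero and $P_t$ stays fixed. This makes at most $q$ nonzero changes. We bound the error averaged over $P$, which suffices. Below, $e_j$ denotes a standard basis vector and the $\theta$'s are independent uniform signs.

In a noiseless episode, $P$ has diagonal entries $\theta_1,\dots,\theta_\rho$ and no other nonzero entries. The inputs are $e_1,\dots,e_\rho$. The expected error is at least $\rho$.

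In a noisy episode, let $n=\min\{\rho,\lfloor\sigma^{-2}\rfloor\}$ and $\beta=1/(2\sqrt d)$. Put $P_{ij}=\sigma\beta\theta_{ij}$ for $i\le n$, and let the other rows vanish. Present each input $e_j$ exactly $d$ times. Given $P$, the first $n$ outputs independently take values $\pm\sigma$ with means $P_{ij}$, and the others are zero. Then $\|y_t\|\le1$, $\|P\|\le\|P\|_F\le1/2$, and the noise level is $\sigma$.

On any round, fewer than $d$ earlier observations depend on the relevant sign $\theta_{ij}$. Their two possible laws have Kullback--Leibler divergence at most $d\beta\ln\frac{1+\beta}{1-\beta}\le4d\beta^2=1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Since $\frac12(a-\sigma\beta)^2+\frac12(a+\sigma\beta)^2\ge\sigma^2\beta^2$ for every $a$, the expected squared error of output $i$ is at least $(1-1/\sqrt2)\sigma^2\beta^2\ge\sigma^2/(16d)$. Summing over $d^2$ rounds and $n$ outputs gives
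\[
nd\sigma^2/16\ge\min\{\rho d\sigma^2,d\}/32.
\]
Using the more costly of the two kinds of episode proves (i).

For (ii), use noisy episodes with $n=m$ and $\theta_{ij}=\theta_j$. Now $P$ has rank one and norm $1/2$. When predicting output $i$, a separate learner still has fewer than $d$ observations that depend on $\theta_j$. Its expected error per episode is therefore at least $md\sigma^2/16=d/16$.
\end{proof}

Part (i) matches Corollary~\ref{stochastic} up to logarithmic factors. When $m\ge d$, CARES has expected regret $O(qL^2(L+\ln m))$ on the streams of part (ii). Sharing among outputs thus gains a factor of $d$, up to logarithms.

\begin{remark}
Theorem~\ref{main} is tight on the streams of part (i) as well. Given the path, their residuals are independent, $\sigma$-sub-Gaussian and supported on at most $d$ coordinates. The standard net bound for the operator norm, with a union bound over the at most $(T+1)^d$ sets $U$, gives $\E\nu\le CLd\sigma^2$. The expected upper bound then exceeds the lower bound by a factor $O(L^3)$.
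\end{remark}

\begin{remark}
The exponents of $T$ and $V=\sum_t\|\Delta_t\|_p^p$ in Corollary~\ref{drift} are optimal. Take $m=d=1$, $x_t=1$, and $T/n$ episodes of length $n$, with outputs $\pm1$ of random mean $\pm1/(2\sqrt n)$. The argument above gives $\E\,\Reg\ge T/(16n)$. Meanwhile $\nu\le4$ and $V\le Tn^{-1-p/2}$, so $V^{2/(2+p)}T^{p/(2+p)}\le T/n$.
\end{remark}

\section{Related Work}
We discuss earlier work in three groups, and indicate which tools we have borrowed.

\textbf{Online tracking}: Fixed share \cite{hw} and adaptive-regret reductions \cite{hs}, applied to online least squares \cite{vovk,aw}, give $\widetilde O(d)$ regret per change. Theorem~\ref{main} recovers this rate and improves it by a factor of up to $d$, ignoring logarithms. For exp-concave losses with $n$ parameters and Euclidean path length $V$, a line of work \cite{bw,wang,li} has led to the optimal drift term $n^{1/3}T^{1/3}V^{2/3}$. Corollary~\ref{drift} with $p=1$ uses the larger nuclear norm, but has no explicit dimension factor. Neither bound implies the other.

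\textbf{Multi-task learning and reduced-rank regression}: Task relations are assumed known in \cite{cavallanti} and are learned online in \cite{saha,mores}. Shifting bounds for matrix mirror descent \cite{gs} are of square-root type. Bunea et al.~\cite{bsw} obtain the batch rate $\sigma^2(m+d)\rank P$ for a fixed matrix and arbitrary design. Change detection in low-rank autoregressions is studied in \cite{ekr}. We know of no earlier efficient method with polylogarithmic regret per unit of rank of the changes.

\textbf{Sources of the techniques}: Recursive aggregation over dyadic blocks appears in \cite{ptw,reset}, with scalar mixing weights. Regression on other forecasts goes back to stacking \cite{wolpert}. Least-squares forecasters with hints are analyzed in \cite{jc,pz}. Our pilot combines the worst-case analysis of least mean squares \cite{clw} with a dyadic representation of the path, as in \cite{zcp}. The modified target in (\ref{update}) acts like an enlarged online Newton step \cite{hak}. Li et al.~\cite{li} also use negative regret to pay for restarts. Wang et al.~\cite{wang} reduce drift to switching through unbiased random paths, and Corollary~\ref{drift} uses a spectral version of their reduction. The new ingredients here are the accounting over nested output subspaces in Lemma~\ref{node} and the control of leverage through the cascade in Lemmas~\ref{induction} and~\ref{upper}.

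\section{Conclusions}
We have determined, up to logarithmic factors, the cost of tracking low-rank changes in multiple-output regression. At noise level $\sigma$, a change of rank $\rho$ costs $\min\{(1+d\sigma^2)\rho,d\}$. A cascade of least-squares filters attains this cost in nearly quadratic time per round, and it has a corresponding guarantee on every bounded stream. The results are theoretical: we have not optimized the constants or evaluated the method on data. For gradual drift, we have established the optimal exponents of the horizon and the path length, while the optimal dependence on $\nu$ remains open.

\end{document}
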